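# AN ELLIPSOIDAL PROJECTION METHOD FOR VARIATIONAL INEQUALITY PROBLEMS WHEN THE RIGHT NORM IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract** The speed of a projection method depends on the ellipsoidal norm in which it projects. We determine, up to a logarithmic factor, the worst-case cost of not knowing a good norm. Let $f$ be monotone on a convex body $K\subset R^n$. Suppose that $f$ is Hölder continuous, with exponent $\nu\in[0,1]$ and constant $L$, in the norm of some unknown ellipsoid containing $K$. Put $\kappa=(L/\varepsilon)^{2/(1+\nu)}$, and assume $\kappa\ge1$. If the ellipsoid is known, $O(\kappa)$ evaluations of $f$ give a dual gap of at most $\varepsilon$. We present a deterministic method that knows only $K$ and $\varepsilon$ and uses $O(\sqrt{n\kappa})$ evaluations. For $\kappa$ between a constant multiple of $\ln^3 n$ and $n$, we construct a polytope on which every deterministic method needs $\Omega(\sqrt{n\kappa}/\ln^{3/2}n)$ evaluations. With $\nu=0$, both bounds also hold for nonsmooth convex minimization. Only evaluations of $f$ are counted.

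## 1. Introduction

Let $K\subset R^n$ be a compact convex set with nonempty interior, for instance a polytope, and let $f:K\to R^n$ be monotone. The problem $VI(K,f)$ asks for a point $x^*\in K$ with
$$f(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in K.$$
Traffic equilibria, zero-sum games and convex programs take this form. We measure the error of a point $x\in K$ by the dual gap
$$\operatorname{gap}(x)=\sup_{y\in K}f(y)^T(x-y).$$

For a symmetric positive definite matrix $G$, write $\|x\|_G=\sqrt{x^TGx}$, and let $P_{K,G}$ be the projection onto $K$ in this norm. Projection methods are built from steps $P_{K,G}(x-\gamma G^{-1}f(x))$; see Dafermos [2].

The method of Baek and Ahn [1] involves two ellipsoids. The first is read off from the constraints and replaces $K$ in the projection. Their experiments suggest that this replacement costs few additional iterations. The second ellipsoid is defined by $G$ and is left to the user. In their first example, $G$ is the diagonal of the Jacobian. We ask the corresponding question about this second ellipsoid. If it must be obtained from $K$ and from values of $f$, how much is lost against the best possible choice?

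Call $G$ *admissible* if $K\subset\{x:\|x-c\|_G\le1\}$ for some $c$. This only fixes the scale of $G$. Let $\mathcal F_\nu(K,L)$ be the class of monotone functions for which **some** admissible $G$ satisfies
$$\|f(x)-f(y)\|_{G^{-1}}\le L\|x-y\|_G^{\nu}\quad\text{for all distinct }x,y\in K.\tag{1}$$
The case $\nu=1$ is Lipschitz continuity. The case $\nu=0$ covers subgradients of nonsmooth convex functions. The class is invariant under affine changes of variables. Throughout the paper,
$$\kappa=(L/\varepsilon)^{2/(1+\nu)}.$$

When $G$ is known, the extragradient method reaches gap $\varepsilon$ with $O(1+\kappa)$ evaluations (Nemirovski [10]). When it is not, there are two standard choices. Projecting in the norm of the smallest ellipsoid containing $K$ gives the bound $O(1+n\kappa)$. Cutting plane methods need $O(n)$ evaluations for each digit of accuracy [11, 12]. We show that the right order is the geometric mean of $\kappa$ and $n$.

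**Theorem 1** *There is a deterministic method, given only $K$ and $\varepsilon$, with the following property. For every $\nu\in[0,1]$, $L>0$ and $f\in\mathcal F_\nu(K,L)$, it returns $\bar x\in K$ with $\operatorname{gap}(\bar x)\le\varepsilon$ after at most*
$$152\max\{1,\sqrt{n\kappa}\}$$
*evaluations of $f$, all at points of $K$. If $f$ is a selection of subgradients of a convex function $\varphi$, then also $\varphi(\bar x)-\inf_K\varphi\le\varepsilon$.*

**Theorem 2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n\ge2$ and $c_1\ln^3n\le\kappa\le n$. Then there is a centrally symmetric polytope $K\subset R^n$, depending only on $n$ and $\kappa$, such that for all $\nu\in[0,1]$ and all $L,\varepsilon$ with $(L/\varepsilon)^{2/(1+\nu)}=\kappa$, every deterministic method that attains gap $\varepsilon$ on $\mathcal F_\nu(K,L)$ needs at least*
$$\big\lfloor c_2\sqrt{n\kappa}/\ln^{3/2}n\big\rfloor$$
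*evaluations in the worst case. For $\nu=0$, the same bound holds for minimizing, to accuracy $\varepsilon$, a convex piecewise linear function with subgradients in this class, even if function values are also supplied.*

Thus the worst-case error after $k$ evaluations is $O(Ln/k^2)$ for Lipschitz functions and $O(L\sqrt n/k)$ for nonsmooth problems. When $\kappa$ is of order $\ln^3 n$, a user who knows $G$ needs polylogarithmically many evaluations, whereas a deterministic method that does not know $G$ needs about $\sqrt n$.

Several earlier methods learn a metric or a matrix.

- Full-matrix AdaGrad [3], run in the coordinates of the smallest ellipsoid containing $K$, has a standard guarantee of order $n\kappa$ when the subgradients are bounded by $L$ in the norm dual to $G$.
- Kunstner et al. [8] compete with the best *diagonal* preconditioner for smooth strongly convex minimization, losing a factor of order $\sqrt n$.
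- Jiang and Mokhtari [5] learn a Jacobian approximation for monotone equations with a Lipschitz Jacobian.
- Rodomanov and Nesterov [14] combine the subgradient and ellipsoid methods in a given norm.
- The closest work is that of Karmarkar, O'Carroll and Sidford [7], who accelerate matrix games by learning the large part of the matrix whenever a step fails. We use the same alternative between progress and learning. For a nonlinear $f$, however, there is no matrix to learn and subtract.

We know of no earlier bound for $\mathcal F_\nu(K,L)$ that is sublinear in $n$ for fixed $\kappa$.

Our method has familiar ingredients. Its metric update is a space dilation in the sense of Shor [15]. Its separating hyperplanes are of the kind used by Solodov and Svaiter [17] and Tseng [18]. The additive tolerance in its test follows Nesterov [13]. Its outer loop is the center of gravity method [12] with a Gaussian weight. The main point of the combination is that a change of metric is charged only through a determinant, and not through the diameter of $K$ in the new metric.

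## 2. Ellipsoidal approximation and the projection operation

In Sections 2–4 we replace $f$ by $f/\varepsilon$, so that $\varepsilon=1$. We choose coordinates in which the ellipsoid of minimum volume containing $K$ is the Euclidean unit ball. By John's theorem [6], there are then points $w_i\in K$ and weights $p_i\ge0$ with
$$\sum_ip_i=1,\qquad\sum_ip_iw_i=0,\qquad\sum_ip_iw_iw_i^T=I/n.\tag{2}$$

**Lemma 1** *Every admissible $G$ satisfies $\operatorname{tr}G\le n$.*

**Proof:** By (2), $\ 1\ge\sum_ip_i\|w_i-c\|_G^2=(\operatorname{tr}G)/n+\|c\|_G^2$. ■

So the unknown matrix has few large eigenvalues. Next we show that two projections either reveal that the current metric is inadequate or give a deep cut. For a positive definite $H$ and any $z\in R^n$, put
$$\begin{aligned}
x&=P_{K,H}(z),& y&=P_{K,H}(z-H^{-1}f(x)),\\
h&=y-x,& g&=f(y)-f(x),\qquad v=g+H(z-y).
\end{aligned}\tag{3}$$

**Lemma 2** *Suppose that*
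$$\|g\|_{H^{-1}}^2\le\|h\|_H^2+1.\tag{4}$$
*Then every $u\in K$ with $f(y)^T(y-u)>1$ satisfies $v^T(z-u)>\|v\|_{H^{-1}}$.*

**Proof:** We have $v-f(y)=H(z-y)-f(x)$. The optimality condition for the projection defining $y$ therefore gives
$$v^T(y-u)\ge f(y)^T(y-u)>1.$$
Since $x$ is the projection of $z$ and $y\in K$, we have $\|h\|_H\le\|z-y\|_H$. Hence (4) gives
$$\|v\|_{H^{-1}}^2-2v^T(z-y)+\|z-y\|_H^2=\|g\|_{H^{-1}}^2\le\|z-y\|_H^2+1,$$
that is, $v^T(z-y)\ge(\|v\|_{H^{-1}}^2-1)/2$. Adding the two estimates, we obtain
$$v^T(z-u)>(\|v\|_{H^{-1}}^2+1)/2\ge\|v\|_{H^{-1}}.\qquad ■$$

## 3. Proposed scheme for variational inequalities

A *run* has a parameter $\beta\ge1$. Let $\mu$ be the Gaussian probability measure on $R^n$ with density proportional to $\exp(-2\beta\|w\|^2)$. The run maintains a matrix $H$, a polyhedron $C$ and a list of points $y_1,\dots,y_t\in K$. Initially $H=\beta I$, $C=R^n$ and the list is empty. Each iteration proceeds as follows.

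**Step 1.** Let $z$ be the centroid of $\mu$ restricted to $C$. Evaluate $f$ twice to obtain the quantities in (3).

**Step 2 (dilation).** If (4) fails, then $g\ne0$ and hence $h\ne0$. Set
$$H\leftarrow H+\frac{gg^T}{\|g\|_{H^{-1}}^2}+\frac{Hhh^TH}{\|h\|_H^2}.\tag{5}$$

**Step 3 (cut).** If (4) holds, append $y$ to the list and set
$$C\leftarrow C\cap\{u:v^T(u-z)\le0\}.$$
Stop if
$$\max_{u\in K}\ \min_{i\le t}\ f(y_i)^T(y_i-u)\le1.\tag{6}$$

The complete method performs runs with $\beta=1,2,4,\dots$. It abandons a run that has not stopped within $19\beta$ iterations.

Grünbaum's inequality for log-concave measures states that every closed halfspace containing the centroid has at least the fraction $1/e$ of the mass [9]. In particular $\mu(C)$ stays positive, and Step 1 is well defined. We shall use only that this fraction is at least $1/3$, so the centroid need not be exact.

When (6) holds, the minimax theorem gives weights $\lambda_i\ge0$ with sum one such that
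$$\sum_i\lambda_if(y_i)^T(y_i-u)\le1\quad\text{for all }u\in K.\tag{7}$$
The output is $\bar x=\sum_i\lambda_iy_i$. By monotonicity, $f(u)^T(\bar x-u)$ is at most the left side of (7), so $\operatorname{gap}(\bar x)\le1$. If $f$ consists of subgradients of $\varphi$, the same left side bounds $\varphi(\bar x)-\varphi(u)$. The output is thus certified without any knowledge of $G$, $L$ or $\nu$.

## 4. Convergence property

We bound the dilations and the cuts of a run separately. The analysis uses a positive definite matrix $S$, unknown to the method, such that
$$\|f(x)-f(y)\|_{S^{-1}}^2\le\|x-y\|_S^2+1\quad\text{for all }x,y\in K.\tag{8}$$

**Lemma 3** *Suppose that (8) holds and that $S\preceq\frac\beta2I+S_1$ with $S_1\succeq0$. Then the run makes at most $4(\operatorname{tr}S_1)/\beta$ dilations. After $s$ dilations, $\det H\le4^s\beta^n$.*

**Proof:** Consider one dilation. Define the unit vectors
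$$a=\frac{H^{-1/2}g}{\|g\|_{H^{-1}}},\qquad b=\frac{H^{1/2}h}{\|h\|_H},$$
and put $\hat S=H^{-1/2}SH^{-1/2}$ and $\hat S_1=H^{-1/2}S_1H^{-1/2}$. The new matrix is
$$H_+=H^{1/2}(I+aa^T+bb^T)H^{1/2}.$$
Thus $\det H_+/\det H=4-(a^Tb)^2\le4$, which proves the second assertion.

We claim that $e^T\hat Se>1$ for $e=a$ or for $e=b$. Suppose that $b^T\hat Sb\le1$, that is, $\|h\|_S\le\|h\|_H$. Then (8) and the failure of (4) give
$$\|g\|_{S^{-1}}^2\le\|h\|_H^2+1<\|g\|_{H^{-1}}^2.$$
This means that $a^T\hat S^{-1}a<1$. The Cauchy–Schwarz inequality then gives $a^T\hat Sa>1$, proving the claim.

Since $H\succeq\beta I$, we have $\hat S\preceq\frac12I+\hat S_1$, and so $e^T\hat S_1e>1/2$. Moreover,
$$(I+aa^T+bb^T)^{-1}\preceq(I+ee^T)^{-1}=I-\tfrac12ee^T.$$
Consequently $\operatorname{tr}(H_+^{-1}S_1)<\operatorname{tr}(H^{-1}S_1)-1/4$. This trace starts at $(\operatorname{tr}S_1)/\beta$ and is never negative. ■

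**Lemma 4** *If a run has made $s$ dilations and $t$ cuts without stopping, then $t\le6\beta+2s$.*

**Proof:** We may assume $t\ge1$. Since (6) fails, there is $u\in K$ with $f(y_i)^T(y_i-u)>1$ for all $i\le t$. Let $z_i,v_i,H_i$ belong to the $i$-th cut, and let $H$ be the current matrix. Since $H\succeq H_i$, Lemma 2 gives
$$v_i^T(z_i-u)>\|v_i\|_{H_i^{-1}}\ge\|v_i\|_{H^{-1}}.$$
In particular $v_i\ne0$. Each cut therefore removes at least a third of the remaining mass, and $\mu(C)\le(2/3)^t$.

The same inequalities show that $C\supset u+W$, where
$$W=\{w:\ |v_i^Tw|\le\|v_i\|_{H^{-1}}\ \text{ for all }i\le t\}.$$
The set $W$ is symmetric and $\|u\|\le1$. Averaging the density of $\mu$ at $u+w$ and $u-w$ gives
$$\mu(u+W)\ge e^{-2\beta}\mu(W).$$

Let $\mu_H$ be the Gaussian probability measure with density proportional to $\exp(-2\|w\|_H^2)$. Since $H\succeq\beta I$, comparison of the densities gives
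$$\mu(W)\ge(\beta^n/\det H)^{1/2}\mu_H(W)\ge2^{-s}\mu_H(W).$$
Under $\mu_H$, the variable $v_i^Tw$ has standard deviation $\|v_i\|_{H^{-1}}/2$. Each slab defining $W$ thus has measure greater than $0.95$. By Šidák's inequality [16], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$(2/3)^t\ge e^{-2\beta}\,2^{-s}\,(0.95)^t.$$
As $\ln(1.425)>0.354$, we obtain $t\le(2\beta+s\ln2)/0.354\le6\beta+2s$. ■

**Proposition 1** *Let $K$ lie in the unit ball, and let $\beta_0\ge1$. Suppose that (8) holds with $S\preceq\frac{\beta_0}2I+S_1$, where $S_1\succeq0$ and $\operatorname{tr}S_1\le\beta_0^2$. Then the method stops after at most $152\beta_0$ evaluations.*

**Proof:** Let $\beta$ be the first power of two with $\beta\ge\beta_0$. As long as this run has not stopped, Lemmas 3 and 4 give $s\le4\beta$ and $t\le14\beta$. It therefore stops within $19\beta$ iterations. All runs up to this one take at most $38\beta\le76\beta_0$ iterations, with two evaluations each. ■

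**Proof of Theorem 1:** Take $S=S_1=\kappa G$. Since $\varepsilon=1$, we have $L^2=\kappa^{1+\nu}$. For distinct $x,y\in K$, (1) gives
$$\|f(x)-f(y)\|_{S^{-1}}^2\le\kappa^{\nu}\|x-y\|_G^{2\nu}=\|x-y\|_S^{2\nu}\le\|x-y\|_S^2+1.$$
By Lemma 1, $\operatorname{tr}S_1\le n\kappa$. Apply Proposition 1 with $\beta_0=\max\{1,\sqrt{n\kappa}\}$. ■

Minimality of the ellipsoid was used only in Lemma 1. If $K$ is any convex body in the unit ball and (1) holds for any positive definite $G$, the same proof gives $152\max\{1,\sqrt{\kappa\operatorname{tr}G}\}$ evaluations. For a nonlinear Lipschitz monotone function this is the rate $O(L\operatorname{tr}G/k^2)$, with no further dependence on the dimension.

## 5. A lower bound

We use a resisting oracle with ordered linear forms, as in [4, 12]. Two additional requirements arise here. The set $K$ must be fixed before the forms are chosen. Also, each possible sequence of forms must have an admissible norm in which its problem is easy. We meet the first requirement with a random tree, and the second with the dyadic decomposition of intervals.

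Fix a positive integer $N$, and put $\ell=\lceil\log_2N\rceil+1$. For $l=0,\dots,\ell-1$, partition $\{1,\dots,N\}$ into consecutive blocks of length $2^l$, the last of which may be shorter. Define a matrix $B$ by
$$\|q\|_B^2=\sum_{l=0}^{\ell-1}\ \sum_{J\text{ a block at level }l}\Big(\sum_{j\in J}q_j\Big)^2.$$
Let $\mathbf 1_p\in R^N$ be the indicator vector of $\{1,\dots,p\}$. This set is a disjoint union of at most $\ell$ blocks, and $B\succeq I$. Hence
$$\|z\|_{B^{-1}}\le\|z\|,\qquad\|\mathbf 1_p\|_{B^{-1}}\le\sqrt\ell.\tag{9}$$
Let $\Delta$ be the probability simplex in $R^N$. Each level contributes at most $2$ to the squared distance of two points of $\Delta$, so
$$\|q-q'\|_B\le\sqrt{2\ell}\quad\text{for all }q,q'\in\Delta.\tag{10}$$

**Lemma 5** *There is a monotone map $Q:R^N\to\Delta$ with the following properties.*

*(a) $\|Q(z)-Q(z')\|_B\le2\ell\|z-z'\|_{B^{-1}}$.*

*(b) If $Q_j(z)>0$, then $z_j\ge\max_iz_i-2$.*

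*(c) If $z_t\ge z_j$ for all $j>t$, then $Q(z)$ is supported on $\{1,\dots,t\}$ and is determined by $z_1,\dots,z_t$.*

**Proof:** Let $A_{ji}$ be the number of levels at which the block of $j$ does not precede the block of $i$. Then $0\le A_{ji}\le\ell$, the entry $A_{ji}$ is nondecreasing in $j$, and $A_{ji}+A_{ij}=\ell+B_{ij}$. For $q\in\Delta$, put
$$V_j(q)=j/N+(Aq)_j/\ell.$$
These numbers lie in $[0,2]$ and increase strictly with $j$. The coordinates of $q-q'$ sum to zero for $q,q'\in\Delta$, so
$$(V(q)-V(q'))^T(q-q')=\|q-q'\|_B^2/(2\ell).$$

Let $Q(z)$ be the unique solution of the strongly monotone problem $VI(\Delta,V-z)$. Adding the inequalities for $z$ and $z'$ gives
$$(z-z')^T(Q(z)-Q(z'))\ge\|Q(z)-Q(z')\|_B^2/(2\ell).$$
This proves monotonicity and (a).

The solution $q=Q(z)$ is supported on the indices that maximize $z_j-V_j(q)$, which gives (b). Under the hypothesis of (c), no $j>t$ is a maximizer. Thus $q$ is the unique solution of the same variational inequality on the face spanned by the first $t$ vertices. That problem involves only $z_1,\dots,z_t$. ■

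Now take a rooted tree of depth $N$ in which every internal node has $n^5$ children. Label each node other than the root by a point of $\Omega=\{\pm n^{-1/2}\}^n$. For a leaf $\sigma$, let $U_\sigma$ be the $n\times N$ matrix whose columns are the successive labels on the path to $\sigma$.

**Lemma 6** *There is an absolute constant $c_0\ge1$ such that, whenever $n\ge8$ and*
$$\delta:=c_0\sqrt{N\ln n/n}\le1/2,$$
*the labels can be chosen with the following properties.*

*(a) For any two leaves, the matrix $U$ formed by the labels of the nodes in the union of their paths satisfies $\|U^TU-I\|\le\delta$.*

*(b) Let $X$ be the intersection of $\Omega$ with at most $N$ halfspaces, and suppose that $|X|\ge2^n/(4N)$. Then every internal node has a child with label in $X$.*

**Proof:** Choose the labels independently and uniformly. Note that $N\le n$.

For an $n\times k$ matrix $U$ with independent uniform entries $\pm n^{-1/2}$, and any $s>0$, the inequality
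$$\|U^TU-I\|\le\max\{\theta,\theta^2\},\qquad\theta=c(\sqrt k+s)/\sqrt n,$$
holds with probability at least $1-2e^{-s^2}$, where $c$ is absolute [19, Theorem 4.6.1]. Apply this with $k\le2N$ and $s^2=11N\ln n$. There are $n^{10N}$ pairs of leaves. So, for $c_0$ large enough, (a) fails with probability at most $2n^{-N}\le1/4$.

Halfspaces in $R^n$ have VC dimension $n+1$. By the Sauer–Shelah lemma, they cut out at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of $\Omega$. There are at most $n^{5N}$ internal nodes. Hence (b) fails with probability at most
$$n^{5N}\,2^{N(n+1)^2}\exp\big(-n^5/(4N)\big)<1/2.\qquad ■$$

Fix such labels. For each leaf $\sigma$, put
$$a_\sigma=(U_\sigma^TU_\sigma)^{-1}\mathbf 1_N,\qquad x_\sigma=U_\sigma a_\sigma,$$
so that $U_\sigma^Tx_\sigma=\mathbf 1_N$. **Let $K$ be the convex hull of all points $\pm x_\sigma$ and of the signed coordinate vectors $\pm e_i$.** For each leaf $\tau$, define
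$$G_\tau=\frac1{2r^2}\Big(U_\tau B^{-1}U_\tau^T+\frac I{2N}\Big),\qquad r=\sqrt\ell+4\delta\sqrt N,$$
$$f_\tau(x)=-U_\tau\,Q(-8U_\tau^Tx).$$

**Lemma 7** *For every leaf $\tau$, the matrix $G_\tau$ is admissible and $f_\tau$ is monotone. For every $\nu\in[0,1]$, the function $f_\tau$ satisfies (1) with $G=G_\tau$ and with constant $32\ell r^{1+\nu}$.*

**Proof:** Lemma 6(a) gives
$$\|a_\sigma\|\le2\sqrt N,\qquad\|a_\sigma-\mathbf 1_N\|\le2\delta\sqrt N,\qquad\|x_\sigma\|^2=a_\sigma^T\mathbf 1_N\le2N.$$
Suppose that the paths to $\sigma$ and $\tau$ share exactly $p$ labeled nod. Then $U_\tau^TU_\sigma=D_p+E$, where $D_p$ is the projection on the first $p$ coordinates and $\|E\|\le\delta$. Therefore $\|U_\tau^Tx_\sigma-\mathbf 1_p\|\le4\delta\sqrt N$, and (9) gives
$$\|U_\tau^Tx_\sigma\|_{B^{-1}}\le r.$$
Also $\|U_\tau^Te_i\|_{B^{-1}}\le\sqrt{N/n}\le r$. Since $r\ge1$, all the points generating $K$ have $G_\tau$-norm at most one. Thus $G_\tau$ is admissible.

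From the definition of $G_\tau$ and by duality,
$$\|U_\tau^Th\|_{B^{-1}}\le\sqrt2\,r\|h\|_{G_\tau},\qquad\|U_\tau q\|_{G_\tau^{-1}}\le\sqrt2\,r\|q\|_B.\tag{11}$$
Monotonicity of $f_\tau$ follows from that of $Q$. By (10), (11) and Lemma 5(a),
$$\|f_\tau(x)-f_\tau(y)\|_{G_\tau^{-1}}\le\min\{2\sqrt\ell\,r,\ 32\ell r^2\|x-y\|_{G_\tau}\}\le32\ell r^{1+\nu}\|x-y\|_{G_\tau}^\nu.\qquad ■$$

**Lemma 8** *For every deterministic method that makes fewer than $N$ evaluations, there is a leaf $\tau$ such that its output on $f_\tau$ has gap at least $1/4$.*

**Proof:** Adding redundant queries if necessary, denote the queries by $x^1,\dots,x^{N-1}$ and the output by $x^N$. We construct a path with labels $u_1,\dots,u_N$ such that
$$u_t^Tx^t\le0,\qquad u_j^Tx^t\ge u_t^Tx^t\quad\text{for all }j>t.\tag{12}$$

Put $\Omega_1=\Omega$. When $x^t$ is presented, order $\Omega$ by the value of $u^Tx^t$, breaking ties by an arbitrarily small generic perturbation of $x^t$. Let $X_t$ consist of the first $\lceil2^n/(4N)\rceil$ points of $\Omega_t$, and put $\Omega_{t+1}=\Omega_t\setminus X_t$. By induction, both $X_t$ and $\Omega_{t+1}$ are intersections of $\Omega$ with $t$ halfspaces. By Lemma 6(b), we can extend the path to a child with label $u_t\in X_t$.

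All later labels lie in $\Omega_{t+1}$, which gives the second part of (12). Since $4N\le2^n$, each $X_t$ has at most $2^n/(2N)$ points, so $|\Omega_{t+1}|\ge2^{n-1}$. If $u_t^Tx^t$ were positive, then $u^Tx^t>0$ would hold for $u_t$ and for all of $\Omega_{t+1}$. That is more than half of the symmetric set $\Omega$, which is impossible. This gives the first part of (12).

By (12) and Lemma 5(c), the value $f_\tau(x^t)$ is the same for all the leaves $\tau$ that the construction can still reach. We return this value. For the final leaf $\tau$, the points $x^1,\dots,x^N$ are therefore exactly the trajectory of the method on $f_\tau$.

Put $z=-8U_\tau^Tx^N$ and $y=(x^N+x_\tau)/2\in K$. By (12), $\max_jz_j\ge0$. We have $f_\tau(y)=-U_\tau q$ with $q=Q(z/2-4\cdot\mathbf 1_N)$. By Lemma 5(b), $q_j>0$ implies $z_j\ge-4$, that is, $u_j^Tx^N\le1/2$. Hence
$$\operatorname{gap}(x^N)\ge f_\tau(y)^T(x^N-y)=\tfrac12\sum_jq_j(1-u_j^Tx^N)\ge\tfrac14.\qquad ■$$

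**Proof of Theorem 2:** Take $N=\lfloor c_2\sqrt{n\kappa}/\ln^{3/2}n\rfloor$. We choose $c_2$ small and then $c_1$ large. The condition $c_1\ln^3n\le\kappa\le n$ then ensures that $n\ge8$, $1\le N\le n$, $\delta\le1/2$ and $\ell\le3\ln n$. It also gives
$$r\le\Big(\sqrt{3/c_1}+4c_0c_2\Big)\frac{\sqrt\kappa}{\ln n}\le\frac{\sqrt\kappa}{256\,\ell}.$$
By Lemma 7, the function $8\varepsilon f_\tau$ satisfies (1) with constant
$$256\,\ell\,r^{1+\nu}\varepsilon\le\kappa^{(1+\nu)/2}\varepsilon=L.$$
So it belongs to $\mathcal F_\nu(K,L)$. By Lemma 8, a method with fewer than $N$ evaluations leaves a gap of at least $2\varepsilon$ on one of these functions.

For convex minimization with $\nu=0$, use
$$\varphi_\tau(x)=8\varepsilon\max_{j\le N}\Big(-u_j^Tx-\frac j{2N}\Big),$$
where $u_1,\dots,u_N$ are the columns of $U_\tau$. All subgradients lie in $-8\varepsilon U_\tau\Delta$. By (10) and (11), any two of them differ by at most $16\varepsilon r\sqrt\ell\le L$ in the $G_\tau^{-1}$-norm.

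Construct the path as in Lemma 8. By (12), no index $j>t$ attains the maximum at $x^t$. The value and the subgradients at $x^t$ therefore depend only on $u_1,\dots,u_t$. Finally, $\varphi_\tau(x^N)\ge-4\varepsilon$, whereas $\varphi_\tau(x_\tau)\le-8\varepsilon$. ■

## 6. The affine case

For affine functions, such as the first example of [1], no ellipsoid needs to be assumed. The same method can be analyzed in terms of the variation of $f$ on $K$ itself.

**Proposition 2** *Let $f(x)=Mx+d$ be monotone, and put $\Lambda=\max\{|u^TMw|:u,w\in K-K\}$. On every convex body $K$, the method of Section 3 reaches gap $\varepsilon$ with*
$$O\big(1+(n\Lambda/\varepsilon)^{2/3}\big)$$
*evaluations. If $K$ is a centrally symmetric polytope with $2m$ facets, it does so with*
$$O\big(1+\sqrt{n\Lambda\ln(2m)/\varepsilon}\,\big)$$
*evaluations.*

**Proof:** Normalize as in Section 2. Let $M=\sum_{i=1}^n\sigma_ia_ib_i^T$ be a singular value decomposition. For $\beta_0\ge1$, put
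$$S_1=\sum_i(\sigma_i-\beta_0/4)_+\,(a_ia_i^T+b_ib_i^T),\qquad S=\tfrac{\beta_0}2I+S_1.$$
Then $S\succeq\sum_i\sigma_i(a_ia_i^T+b_ib_i^T)$. Hence $|u^TMh|\le\|u\|_S\|h\|_S$ for all $u,h$, and (8) holds.

By (2), we have $0\in K$, so $w_i\in K-K$ and
$$\sum_i\sigma_i^2=n^2\sum_{i,j}p_ip_j(w_i^TMw_j)^2\le n^2\Lambda^2.$$
Since $(\sigma-\beta_0/4)_+\le\sigma^2/\beta_0$, it follows that $\operatorname{tr}S_1\le2n^2\Lambda^2/\beta_0$. Proposition 1 applies with $\beta_0=\max\{1,(2n^2\Lambda^2)^{1/3}\}$.

If $K$ is symmetric, John's theorem shows that it contains the ball of radius $n^{-1/2}$. Its gauge $\|\cdot\|_K$ is then the maximum of $2m$ linear forms of Euclidean norm at most $\sqrt n$. For a standard Gaussian vector $\xi$, this gives $E\|\xi\|_K^2=O(n\ln(2m))$. The matrix $O_M=\sum_ia_ib_i^T$ is orthogonal, so
$$\sum_i\sigma_i=E\,(O_M\xi)^TM\xi\le\Lambda\,E\big[\|O_M\xi\|_K\|\xi\|_K\big]=O(\Lambda n\ln(2m)).$$
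Now use $\operatorname{tr}S_1\le2\sum_i\sigma_i$ in Proposition 1. ■

For fixed $\Lambda/\varepsilon$, the number of evaluations is thus sublinear in $n$ on every convex body, although $n+1$ evaluations are needed in general to identify $f$. We do not claim that the exponents in Proposition 2 are optimal.

Two limitations should be noted. First, all our bounds count evaluations of $f$. The method also computes projections onto $K$, approximate Gaussian centroids, the test (6) and, once, a minimum volume ellipsoid, and we make no claim about their arithmetic cost. Second, Theorem 2 concerns deterministic methods and a polytope generated by exponentially many points. Whether randomization can improve on $\sqrt{n\kappa}$ remains open.
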